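\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Hs}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Res}{Res}

\title{When Do Fredholm Integral Neural Operators Learn Contractions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fredholm Integral Neural Operators (FREDINOs) learn the kernel $K$ of an integral equation by fitting $M$ Picard iterations to data under the Tikhonov penalty $\lambda\|K\|_{L^2}^2$. It has been argued that this forward pass acts as a barrier that confines the learned operator to contractions. We ask which penalty it imposes at large depth, and find that the penalty saturates. For linear equations observed through finitely many sensors, the limiting penalty is $\lambda\sum_j\min(\sigma_j^2,1)$, where $\sigma_j$ are the singular values of the represented integral operator. For the full $L^2$ loss, we prove that data generated by a contraction always lead to a learned contraction, at small $\lambda$ and large depth, if and only if the non-linearity is affine. Finally, for ReLU-type non-linearities, arbitrary targets on any finite non-degenerate set of inputs can be fitted with $\|K\|_{L^2}^2\le2+\varepsilon$ from sensors, and with $\|K\|_{L^2}^2\le3+\varepsilon$ in the full norm. The constant $2$ is optimal.
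\end{abstract}

\section{Introduction}

Neural operators learn maps between function spaces from pairs of inputs and outputs \cite{lu,kovachki}. When the map solves a fixed point equation, the network can be built from the corresponding iteration. This is done in deep equilibrium models \cite{bai}, Neural Integral Equations \cite{zappala} and Fredholm Neural Networks \cite{gsy25}. The weights of a Fredholm network are the values of an integral kernel, so a trained network can be read as an equation.

Georgiou, Siettos and Yannacopoulos \cite{gsy26} use this to learn the kernel of a Fredholm Integral Equation (FIE) of the second kind. Their FREDINO minimizes the error of the $M$-th Picard iterate plus $\lambda\|K\|_{L^2}^2$. They argue \cite[Section 3.2]{gsy26} that the forward pass is equivalent to the constraint $\|K\|_{L^2}<1$, and that the same reasoning gives contractive operators in the non-linear case. However, a truncated iteration can return the right answer without converging. This raises our question: \emph{which penalty does a deep Fredholm network place on the operator it represents, and when does that penalty select a contraction?}

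Related questions have been studied for other architectures. For networks with a different weight matrix in each layer, weight decay at large depth leads to rank-type penalties \cite{dai,jacot,boix}. We borrow from \cite{jacot,boix} the idea that many layers can amplify a few modes cheaply, after which a decoder costs almost nothing. For tied weights, the closest work we know is that of Qian and Pehlevan \cite{qian}, who show that the minimum-norm linear recurrent network that recalls one scalar uses a single marginally stable mode. Ramzi et al.\ \cite{ramzi} prove that an affine iteration with a fixed matrix and a trained bias can overfit the number of iterations. Iterating a ReLU network of fixed size is also known to give universal approximation \cite{zhang,abadie}. For example, \cite{abadie} approximates any continuous $f$ on $[-1,1]$ with at most $5320$ hidden units and weights bounded by $5(1+\|f\|_\infty)$. These constructions have separate input and output maps, and do not determine the smallest norm at which universality begins.

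Here we answer the question for global minimizers, in three parts.
\begin{enumerate}
\item In the linear case, each singular value is charged only up to $1$. The lower bound holds at every depth, with a dimension-free relative error of the optimal order $(\log M)/M$. With sensor data, the learned operator is asymptotically non-expansive \emph{whatever produced the data} (Theorem \ref{thm:cap}).
\item With the full $L^2$ loss of \cite{gsy26}, a linear contraction is recovered on the span of the data, however large its $L^2$ norm (Theorem \ref{thm:recovery}). This fails for \emph{every} non-affine Lipschitz non-linearity (Theorem \ref{thm:affine}).
\item For ReLU-type non-linearities the whole penalty saturates. With sensor data, universal fitting begins exactly at $\|K\|_{L^2}=\sqrt2$ (Theorem \ref{thm:relu}).
\end{enumerate}

Section \ref{sec:setting} fixes the setting. Sections \ref{sec:linear} and \ref{sec:nonlinear} treat linear and non-linear equations. Section \ref{sec:examples} gives explicit examples, and Section \ref{sec:end} discusses the scope of the results.

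\section{Mathematical setting and background}\label{sec:setting}

Let $\D\subset\R^d$ be a bounded domain of unit measure and let $\Hs=L^2(\D;\R)$. We write $\T$ for the integral operators $(Au)(x)=\int_\D K(x,z)u(z)\,dz$ with $K\in L^2(\D\times\D)$. These are the Hilbert--Schmidt operators on $\Hs$. We denote the operator norm by $\|A\|$ and the singular values by $\sigma_j(A)$, and set
\[
\|A\|_2^2:=\sum_j\sigma_j(A)^2=\|K\|_{L^2(\D\times\D)}^2 .
\]
The non-linearity $G:\R\to\R$ is a fixed Lipschitz function acting pointwise. We write $\Lip(AG)$ for the Lipschitz constant of $u\mapsto AG(u)$ on $\Hs$.

\subsection{Fredholm networks and the training problem}

\begin{definition}[Fredholm network of depth $M$]
For the FIE $f=g+AG(f)$, the output of the network is $\F_M(g;A):=f^{(M)}$, where
\[
f^{(0)}=g,\qquad f^{(t+1)}=g+AG(f^{(t)}).
\]
\end{definition}

If $G(u)=u$, then $\F_M(g;A)=p_M(A)g$ with $p_M(z)=1+z+\dots+z^M$.

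Given pairs $(g_i,f_i)\in\Hs^2$, $1\le i\le n$, and $\lambda>0$, training minimizes
\[
J_M(A):=\ell\big(\F_M(\,\cdot\,;A)\big)+\lambda\|A\|_2^2,\qquad A\in\T .
\]
For a map $S:\Hs\to\Hs$, the \emph{full loss} and the \emph{sensor loss} are, respectively,
\[
\ell(S)=\sum_i\|f_i-S(g_i)\|^2
\qquad\text{and}\qquad
\ell(S)=\sum_{i,a}\langle\psi_a,f_i-S(g_i)\rangle^2 .
\]
The sensors $\psi_a\in\Hs$ are finite in number. They may, for example, be local averages. Since $J_M$ is continuous, its infimum is the same over any dense class of kernels, such as neural networks. We call $(A_M)$ an \emph{optimal sequence} if $J_M(A_M)-\inf J_M\to0$ as $M\to\infty$.

\subsection{The capped penalty and the residual}

\begin{definition}[Capped penalty]
For $T\in\T$, let $\Psi(T):=\sum_j\min\{\sigma_j(T)^2,1\}$.
\end{definition}

By the Schmidt--Eckart--Young theorem, the squared $\|\cdot\|_2$-distance from $T$ to the operators of rank at most $k$ is $\sum_{j>k}\sigma_j(T)^2$. Hence $\Psi$ is a Moreau envelope of the rank (see \cite{hul}):
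\begin{equation}\label{eq:moreau}
\Psi(T)=\min_{B\in\T}\big\{\|B\|_2^2+\rank(T-B)\big\}.
\end{equation}
In particular, $\sqrt\Psi$ is $1$-Lipschitz for $\|\cdot\|_2$, and a perturbation of rank $k$ raises $\Psi$ by at most $k$.

To measure whether a kernel satisfies the integral equation on the data, we use
\[
\Res(A):=\Big(\sum_i\|f_i-g_i-AG(f_i)\|^2\Big)^{1/2}.
\]
Suppose that $q=\Lip(AG)\le1$, and put $\Theta(u)=g_i+AG(u)$. Then $\|f^{(M)}-\Theta(f^{(M)})\|\le q^M\|AG(g_i)\|$, and $I-\Theta$ is $2$-Lipschitz. For the full loss this gives
\begin{equation}\label{eq:res}
\Res(A)\le2\,\ell\big(\F_M(\,\cdot\,;A)\big)^{1/2}+q^M\Big(\sum_i\|AG(g_i)\|^2\Big)^{1/2}.
\end{equation}

\section{Linear FREDINOs: depth caps the Tikhonov penalty}\label{sec:linear}

In this section $G(u)=u$. The main tool is a finite-horizon Gramian. It isolates the directions that survive $M$ iterations, and shows that each of them costs almost $1$.

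\begin{lemma}[Splitting off the persistent modes]\label{lem:split}
Let $A\in\T$, $r\in(0,1)$ and $\tau>1$, and set
\[
W=\sum_{j=0}^{M+1}r^{-2j}A^j(A^*)^j,\qquad \theta=r^2(1-1/\tau),\qquad \gamma=\sqrt\tau\,r^M .
\]
Let $Q$ be the spectral projection of $W$ for $(\tau,\infty)$. Put $k=\rank Q$, $P=I-Q$ and $E=PA^{M+1}$. Then:
\begin{enumerate}
\item $\|E\|\le\gamma$ and $\|E\|_2\le\gamma\|A\|_2$.
\item $\|QA\|_2^2\ge\theta k$.
\item If $\gamma<1$ and $p_M(A)=(I-T)^{-1}$, then $T-(I-E)^{-1}(PA-E)$ has rank at most $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $W-I$ is compact and positive, so $k$ is finite.

\textbf{1.} From $PWP\le\tau I$ we get $\|PA^j\|\le\sqrt\tau\,r^j$ for $j\le M+1$. Use this with $j=M+1$ and with $j=M$.

\textbf{2.} Shifting the summation index gives $AWA^*=r^2(W-I)+r^{-2(M+1)}A^{M+2}(A^*)^{M+2}$. Therefore
\begin{equation}\label{eq:gram}
r^2(W-I)\le AWA^*\le(1+\|A\|^2)W,
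\qquad\text{and so}\qquad
\theta\,QWQ\le QAWA^*Q .
\end{equation}
Assume $k\ge1$, and let $w_1,\dots,w_k$ be the $k$ largest eigenvalues of $W$. On $\ran Q$, write $A^*=U(QAA^*Q)^{1/2}$ with an isometry $U:\ran Q\to\Hs$. The min-max principle gives $\det(U^*WU)\le w_1\cdots w_k$. Taking determinants on $\ran Q$ in \eqref{eq:gram}, we obtain
\[
\theta^kw_1\cdots w_k\le\det(QAA^*Q)\,w_1\cdots w_k .
\]
The arithmetic-geometric mean inequality now gives $\tr(QAA^*Q)\ge\theta k$.

\textbf{3.} Multiply $(I-A)p_M(A)=I-A^{M+1}$ on the right by $I-T$. This gives $(I-A^{M+1})T=A-A^{M+1}$. Applying $P$ and adding $QT$ to both sides, we get $(I-E)T=PA-E+QT$.
\end{proof}

\begin{theorem}[The infinite-depth penalty of linear FREDINOs]\label{thm:cap}
\leavevmode
\begin{enumerate}
\item Let $M\ge2$ and $A,T\in\T$ with $p_M(A)=(I-T)^{-1}$. Then
\[
\Psi(T)\le c_M\|A\|_2^2,\qquad c_M:=M^{3/M}\,\frac{M(M+1)^2}{(M-1)^3}=1+O\Big(\frac{\log M}{M}\Big).
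\]
For odd $M$, no constant smaller than $1+\frac{\log M}{M+1}$ has this property.
\item For the sensor loss, arbitrary data and every $\lambda>0$,
\[
\lim_{M\to\infty}\ \inf_{A\in\T}J_M(A)=J_\infty:=\inf\Big\{\ell\big((I-T)^{-1}\big)+\lambda\Psi(T):\ T\in\T,\ I-T\text{ invertible}\Big\}.
\]
\item In the setting of part 2, every optimal sequence satisfies $\limsup_M\|A_M\|\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1.} If $\gamma<1$, then \eqref{eq:moreau}, Lemma \ref{lem:split} and $\|A\|_2^2=\|QA\|_2^2+\|PA\|_2^2$ give
\[
\Psi(T)\le k+\frac{(\|PA\|_2+\gamma\|A\|_2)^2}{(1-\gamma)^2}
\le\frac1\theta\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\|A\|_2^2 .
\]
The choice $\tau=M$, $r=M^{-3/(2M)}$ gives $\gamma=1/M$ and the constant $c_M$.

For odd $M$, let $A=-a\Pi$, where $\Pi$ is an orthogonal projection of rank one and $a=M^{-1/(2M+2)}$. Since $1-a\le\frac{\log M}{2M+2}\le2M^{-1/2}$, the number $p_M(-a)=(1-M^{-1/2})/(1+a)$ lies in $(0,\frac12]$. Hence $T=(1-1/p_M(-a))\Pi$ has $\Psi(T)=1$, and $\Psi(T)/\|A\|_2^2=M^{1/(M+1)}\ge1+\frac{\log M}{M+1}$.

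\medskip
\textbf{2.} The roots of $p_M$ lie on the unit circle and $A$ is compact. So $p_M(sA)$ is invertible for all $s\ne1$ close to $1$, and the operators $A$ with invertible $p_M(A)$ are dense. For such an $A$, we have $T=I-p_M(A)^{-1}\in\T$, and part 1 gives $J_\infty\le c_MJ_M(A)$. Thus $\liminf_M\inf J_M\ge J_\infty$.

For the converse, by continuity it suffices to consider $T$ of finite rank. Let $k$ be the number of singular values of $T$ that are at least $1$. Delete these terms from the singular value decomposition and call the result $B$. Then $\|B\|<1$, $\Psi(T)=\|B\|_2^2+k$, and $(I-T)^{-1}-(I-B)^{-1}$ has rank $k$.

Let $\Hs_0$ be a finite-dimensional subspace containing the $g_i$, the $\psi_a$ and the ranges of $T$ and $T^*$. Let $\Hs_1\perp\Hs_0$ have dimension $k$. On $\Hs_0$, factor $(I-T)^{-1}-(I-B)^{-1}=XY$ with $Y:\Hs_0\to\Hs_1$ and $X:\Hs_1\to\Hs_0$. With $\epsilon=(M+1)^{-1/2}$, consider on $\Hs_0\oplus\Hs_1$ the operators
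\[
Z=\begin{pmatrix}I-\epsilon^2XY&\epsilon X\\-\epsilon Y&I\end{pmatrix},\qquad
Z^{-1}=\begin{pmatrix}I&-\epsilon X\\ \epsilon Y&I-\epsilon^2YX\end{pmatrix},\qquad
A_M=Z\begin{pmatrix}B&0\\0&I\end{pmatrix}Z^{-1},
\]
and extend $A_M$ by zero. Since $Z\to I$, we have $\|A_M\|_2^2\to\Psi(T)$. The sensor loss depends only on the upper left block of $p_M(A_M)$. As $p_M(1)=\epsilon^{-2}$, this block is
\[
(I-\epsilon^2XY)\,p_M(B)+XY\longrightarrow(I-T)^{-1}.
\]
Hence $\limsup_M\inf J_M\le J_\infty$.

\medskip
\textbf{3.} After a perturbation that tends to zero and preserves optimality, we may assume that $p_M(A_M)=(I-T_M)^{-1}$. We drop the index $M$ from $A_M$ and $T_M$. Since $J_M(0)$ does not depend on $M$, we have $\|A\|_2^2\le L$ for a fixed integer $L$. By part 2, $J_M(A)=J_\infty+o(1)\le\ell((I-T)^{-1})+\lambda\Psi(T)+o(1)$. Thus
\begin{equation}\label{eq:tight}
\|A\|_2^2\le\Psi(T)+o(1).
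\end{equation}

Take $r=1-M^{-1/2}$ in Lemma \ref{lem:split}. For large $M$, part 2 of the lemma shows that $W$ has at most $2L$ eigenvalues above $M$. So there is $\tau\in\{M,M^2,\dots,M^{2L+1}\}$ such that $W$ has no eigenvalue in $(\tau,M\tau]$. For this $\tau$ we have $k\le2L$, $\theta\to1$ and $\gamma\to0$. With respect to $\ran Q\oplus\ran P$, write
\[
A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad W=W_1\oplus W_2,\qquad W_1\ge M\tau I,\quad W_2\le\tau I .
\]
The inequalities \eqref{eq:gram} give
\[
A_{21}W_1A_{21}^*\le(1+L)W_2,\qquad
\theta W_1\le A_{11}W_1A_{11}^*+A_{12}W_2A_{12}^*\le A_{11}W_1A_{11}^*+\tfrac LMW_1 .
\]
The first implies $\|A_{21}\|^2\le(1+L)/M$. The second implies $(\det A_{11})^2\ge(\theta-L/M)^k$. So the numbers $\alpha_j=\sigma_j(A_{11})^2$ satisfy $\sum_{j\le k}\log\alpha_j\ge-o(1)$.

Parts 1 and 3 of the lemma give $\Psi(T)\le k+\Psi(PA)+o(1)$. Together with \eqref{eq:tight}, this yields
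\[
\sum_{j\le k}(\alpha_j-1-\log\alpha_j)+\|A_{12}\|_2^2+\sum_j\max\{\sigma_j(PA)^2-1,0\}\le o(1).
\]
All terms on the left are non-negative. Hence $A_{12}\to0$, and both diagonal blocks have norm at most $1+o(1)$.
\end{proof}

Part 3 holds even for data that come from a strongly expanding operator. Non-expansiveness of a learned kernel therefore does not show that the equation has been found. When the data do come from a contraction, the equation is found, as we now prove for the full loss.

\begin{theorem}[Linear FREDINOs recover contractions]\label{thm:recovery}
Use the full loss, and suppose that $f_i=g_i+T_*f_i$ with $T_*\in\T$ and $\|T_*\|\le\rho<1$. Let $F:\R^n\to\Hs$ have columns $f_i$, let $\Pi$ be the orthogonal projection onto its range, and let $s$ be its least non-zero singular value ($s=\infty$ if $F=0$). Put
\[
T_0=T_*\Pi,\qquad C=\|T_0\|_2+2,\qquad r=\big((1+\rho^2)/2\big)^{1/4}.
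\]
Suppose that $J_M(A)\le\inf J_M+\lambda\eta$ and that
\[
\varepsilon:=\eta+\frac{\rho^{2M}\|F\|_2^2}{\lambda}+\frac{\lambda C^4}{s^2}+\frac{4C^2r^M}{\sqrt{1-r^2}}\le\frac{(1-\rho)^2}{4}.
\]
Then $\|A-T_0\|_2^2\le\varepsilon$. In particular, $\|A\|\le(1+\rho)/2$.
\end{theorem}

\begin{proof}
The inputs $g_i$ are the columns of $(I-T_0)F$. The training error of $A$ is therefore $\Delta=p_M(A)(I-T_0)F-F$, and that of $T_0$ is $-T_0^{M+1}F$. Comparing $J_M(A)$ with $J_M(T_0)$ gives
\begin{equation}\label{eq:compare}
\lambda^{-1}\|\Delta\|_2^2+\|A\|_2^2-\|T_0\|_2^2\le\eta+\lambda^{-1}\rho^{2M}\|F\|_2^2\le1 .
\end{equation}
Hence $1+\|A\|_2\le C$. Apply Lemma \ref{lem:split} with $\tau=1/(1-r^2)$, so that $\theta=(1+\rho^2)/2$. We have the identity
\[
(A-T_0)F=(I-A)\Delta+A^{M+1}(I-T_0)F .
\]
Multiply it by $P$ on the left and by the pseudo-inverse of $F$ on the right. This gives $\|P(A-T_0)\Pi\|_2\le C\|\Delta\|_2/s+2C\gamma$. Since $T_0=T_0\Pi$ and $\|QT_0\|_2^2\le\rho^2k$,
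\begin{align*}
\|A\|_2^2&\ge\theta k+\|PT_0\|_2^2+2\langle PT_0,P(A-T_0)\Pi\rangle+\|P(A-T_0)\|_2^2\\
&\ge\|T_0\|_2^2+\tfrac12(1-\rho^2)k+\|P(A-T_0)\|_2^2-2C^2\|\Delta\|_2/s-4C^2\gamma .
\end{align*}
Insert this in \eqref{eq:compare} and use $2C^2\|\Delta\|_2/s\le\lambda^{-1}\|\Delta\|_2^2+\lambda C^4/s^2$. We obtain
\[
\tfrac12(1-\rho^2)k+\|P(A-T_0)\|_2^2\le\varepsilon<\tfrac12(1-\rho^2).
\]
Since $k$ is an integer, $k=0$ and $P=I$.
\end{proof}

The depth required is $(1-\rho)^{-1}$ times a logarithm of the other parameters. The norm $\|T_0\|_2$ may be arbitrarily large, so the forward pass does not enforce $\|K\|_{L^2}<1$.

\section{Non-linear FREDINOs: loss of contractivity and saturation}\label{sec:nonlinear}

\subsection{General non-linearities}

\begin{definition}[Transmission of contractivity]
Let $G$ have least Lipschitz constant $1$. Consider finite data sets with $f_i=g_i+T_*G(f_i)$, where $T_*\in\T$ and $\|T_*\|<1$. We say that $G$ \emph{transmits contractivity} if, for each such data set and all sufficiently small $\lambda>0$, every optimal sequence for the full loss satisfies $\limsup_M\Lip(A_MG)<1$.
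\end{definition}

\begin{theorem}[Only affine non-linearities transmit contractivity]\label{thm:affine}
Let $G$ have least Lipschitz constant $1$.
\begin{enumerate}
\item Suppose that $G$ is not affine, and let $\rho\in(0,1)$ and $\varepsilon,R>0$. There are finitely many pairs with $f_i=g_i+T_*G(f_i)$ and $\|T_*\|=\rho$, an operator $A$ with $\|A\|_2^2\le1+\varepsilon$, and $c>0$, such that
\[
\F_M(g_i;A)=f_i\quad\text{for all $i$ and all even }M\ge2,
\]
while $\Res(B)\ge c\,(R-\|B\|_2)$ for every $B\in\T$.
\item $G$ transmits contractivity if and only if it is affine.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1.} We build an orbit of period two, which computes useful features at odd steps and erases them at even steps. We will divide $\D$ into $N$ cells of equal measure and use functions that are constant on cells. A matrix $(a_{jl})$ acting on the cell values is realized by the step kernel with values $Na_{jl}$. The $L^2$ norm of this kernel is the Frobenius norm of the matrix.

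\emph{Features.} Fix $n$ with $\rho\sqrt{n-3}\ge R$. There are arbitrarily small $h>0$ for which $G(\cdot+h)-G$ is not constant, since otherwise all small second differences of $G$ would vanish. For such an $h$, continuity lets us choose $s_1,\dots,s_n$ so that the numbers $\xi_i=G(s_i+h)-G(s_i)$ are distinct.

For any $w_0>0$, the vectors $(G(b+w\xi_i))_{i\le n}$ with $b\in\R$ and $|w|\le w_0$ span $\R^n$. This follows by the argument of \cite{leshno}. Suppose that a vector $v\ne0$ is orthogonal to all of them. The same then holds for any mollification $\tilde G$ of $G$. Differentiating at $w=0$ gives $\tilde G^{(l)}(b)\sum_iv_i\xi_i^l=0$ for all $l$ and $b$. The Vandermonde matrix is invertible, so one of these sums is non-zero and $\tilde G$ is a polynomial. Being Lipschitz, $\tilde G$ is affine. Hence $G$ is affine, a contradiction. We may thus choose $b_j$ and arbitrarily small $w_j$, $1\le j\le n$, such that the matrix $(G(b_j+w_j\xi_i))_{i,j}$ is invertible.

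\emph{Data.} Take numbers $a_0,a_1$ with $G(a_0)\ne G(a_1)$, an integer $m\ge1$, and numbers $b,b'$ with $\delta:=G(b')-G(b)\ne0$. Define $f_i$ by the following values on $N=2n+m+3$ cells:
\begin{itemize}
\item $a_0$ on one clock cell, and $a_1$ on each of $m$ reference cells;
\item $s_i+h$ and $s_i$ on two code cells;
\item $b_1,\dots,b_n$ on $n$ feature cells;
\item $b'$ on the $i$-th of $n$ signal cells, and $b$ on the other signal cells.
\end{itemize}
Let $V\subset\R^n$ be the orthogonal complement of the vectors $(1)_i$, $(G(s_i))_i$ and $(G(s_i+h))_i$, and let $\Pi_V$ be the orthogonal projection onto it. For $v\in\R^n$, let $\iota v$ equal $v_j$ on the $j$-th signal cell and $0$ off the signal cells. Let $T_*$ be $\rho$ times the orthogonal projection onto $\iota V$. With $e_i$ the standard basis of $\R^n$, put
\[
g_i:=f_i-T_*G(f_i)=f_i-\rho\delta\,\iota\Pi_Ve_i .
\]
For $v\in V$ we have $\sum_iv_iG(f_i)=\delta\,\iota v$, and hence $\sum_iv_i(f_i-g_i-BG(f_i))=\delta(\rho I-B)\iota v$. Since $\sqrt N\iota$ is an isometry and $\dim V\ge n-3$,
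\[
\Res(B)\ge|\delta|N^{-1/2}\big(\rho\sqrt{n-3}-\|B\|_2\big).
\]

\emph{The kernel.} Denote the states of the clock, code and feature cells by $z$, $(y,y')$ and $u^j$. The reference cells and the cell $y'$ have no incoming weights, so they keep their input values. The quantity
\[
\chi_t=\frac{G(z_t)-G(a_1)}{G(a_0)-G(a_1)}
\]
is linear in the activations if $G(a_1)$ is read as the average over the reference cells. We choose the weights of $A$ so that, on input $g_i$,
\[
z_{t+1}=a_0+(a_1-a_0)\chi_t,\qquad y_{t+1}=s_i+h-h\chi_t,\qquad u^j_{t+1}=b_j+w_j\big(G(y_t)-G(y'_t)\big).
\]
The signal cells receive $\sum_jd_jG(u_t^j)$ in addition to their input. Here the vectors $d_j\in\R^n$ solve $\sum_jd_jG(b_j+w_j\xi_i)=\rho\delta\,\Pi_Ve_i$ for all $i$.

By induction, $(\chi_t,y_t,u_t^j)$ equals $(1,s_i+h,b_j)$ for even $t$ and $(0,s_i,b_j+w_j\xi_i)$ for odd $t$. So the state equals $f_i$ at every even $t\ge2$. Finally,
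\[
\|A\|_2^2=\Big(1+\frac1m\Big)\frac{(a_1-a_0)^2+h^2}{(G(a_1)-G(a_0))^2}+2\sum_jw_j^2+\sum_j|d_j|^2 .
\]
Choose $a_0,a_1$ so that the difference quotient of $G$ is close to $\pm1$, and take $m$ large. Then take $h$, the $w_j$ and $\delta$ small, in this order. Since $d_j=O(\delta)$, we get $\|A\|_2^2\le1+\varepsilon$.

\medskip
\textbf{2.} Let $G(u)=a(u+b)$ with $a=\pm1$. Adding $b$ to the data and replacing $A$ by $aA$ gives the linear problem. Theorem \ref{thm:recovery} applies for all large $M$ once $\lambda C^4/s^2\le(1-\rho)^2/8$.

If $G$ is not affine, use part 1 with $\varepsilon=1$ and $R=3$. Every optimal sequence has $J_M(A_M)\le4\lambda$ for large even $M$. Then $\|A_M\|_2\le2$, and so $\Res(A_M)\ge c$. If $q_M=\Lip(A_MG)\le1$, inequality \eqref{eq:res} gives
\[
c\le4\sqrt\lambda+2q_M^M\Big(\sum_i\|G(g_i)\|^2\Big)^{1/2}.
\]
For $\lambda\le c^2/64$, this forces $q_M\ge1-O(1/M)$ along even $M$.
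\end{proof}

In these examples, at large even depth, the training loss of the minimizers is at most $4\lambda$, while their residual stays above a constant independent of $\lambda$.

\subsection{Rectifiers and the threshold $\sqrt2$}

Write $u^+=\max(u,0)$. We call a Lipschitz function $G$ a \emph{rectifier} if $C_G:=\sup_u|G(u)-u^+|<\infty$. Examples are ReLU, softplus, SiLU and GELU. For rectifiers, saturation does not require specially designed data. Its threshold comes from the following inequality, in which
\[
[x,y]:=\big(\|x\|^2\|y\|^2-\langle x,y\rangle^2\big)^{1/2}
\]
is the area spanned by $x$ and $y$. The area is a seminorm in each argument. If $\|y\|=1$, it is the distance from $x$ to the line $\R y$.

\begin{lemma}[Contraction of areas on the positive cone]\label{lem:area}
For $A\in\T$ and non-negative $x,y\in\Hs$,
\[
[(Ax)^+,(Ay)^+]\le\tfrac12\|A\|_2^2\,[x,y].
\]
\end{lemma}

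\begin{proof}
If $x,y$ are linearly dependent, they lie on one ray and both sides vanish. Otherwise, let $\Gamma$ and $\Gamma_+$ be the Gram matrices of $(x,y)$ and of $((Ax)^+,(Ay)^+)$. Let $\mathcal Q$ be the quadratic form of $\Gamma^{-1}$ on $\R^2$. It is positive definite, and its mixed coefficient is non-positive because $\langle x,y\rangle\ge0$. Checking the possible signs of $a$ and $b$ shows that $\mathcal Q(a^+,b^+)\le\mathcal Q(a,b)$, as in the Beurling--Deny criterion for Dirichlet forms. With $\Pi$ the orthogonal projection onto the span of $x$ and $y$,
\[
\tr(\Gamma^{-1}\Gamma_+)=\int_\D\mathcal Q\big((Ax)^+,(Ay)^+\big)\le\int_\D\mathcal Q(Ax,Ay)=\|A\Pi\|_2^2\le\|A\|_2^2 .
\]
The left side is at least $2(\det\Gamma_+/\det\Gamma)^{1/2}$.
\end{proof}

\begin{theorem}[Saturation of the penalty for rectifiers]\label{thm:relu}
Let $G$ be a rectifier.
\begin{enumerate}
\item Suppose that $G(g_1),\dots,G(g_n)$ are linearly independent. Let $f_1,\dots,f_n\in\Hs$ be arbitrary and let $\varepsilon>0$. For all large $M$, there is an $A$ with sensor loss at most $\varepsilon$ and $\|A\|_2^2\le2+\varepsilon$. There is also an $A$ with full loss at most $\varepsilon$ and $\|A\|_2^2\le3+\varepsilon$.
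\item Suppose that $\|A\|_2^2\le2q<2$. For any inputs $g_i$, put $\beta=\max_i\|g_i\|+\sqrt2\,C_G$. For every $M\ge1$, the functions $\F_M(g_i;A)-g_i$ all lie within distance $14\beta/(1-q)^2$ of one line through the origin.
\item In part 1, neither $2$ nor $3$ can be replaced by a number smaller than $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1.} We first show that small subsets of $\D$ can act as extra ReLU units. We then build an amplifier that switches itself off, and attach a decoder to it.

\emph{Extra units.} Let $\mathcal A$ be a Hilbert--Schmidt operator on $\Hs\oplus\R^k$, and put $\mathcal G(h,z)=(G(h),z^+)$. Consider the extended network
\[
X_0=(g,0),\qquad X_{t+1}=(g,0)+\mathcal A\,\mathcal G(X_t).
\]
Take disjoint sets $D_1,\dots,D_k\subset\D$ of measure $\mu$, with normalized indicators $\phi_1,\dots,\phi_k$. Let $U_\mu(h,z)$ equal $\sum_az_a\phi_a$ on these sets and $h$ elsewhere. Then $\|U_\mu\|\le1$, so $A_\mu=U_\mu\mathcal AU_\mu^*$ satisfies $\|A_\mu\|_2\le\|\mathcal A\|_2$. For fixed $X$ and $\mu\to0$,
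\[
U_\mu^*U_\mu X\to X,\qquad U_\mu(g,0)\to g,\qquad\|G(U_\mu X)-U_\mu\mathcal G(X)\|\le C_G\sqrt{k\mu}.
\]
By induction on $t$, it follows that $\F_t(g;A_\mu)-U_\mu X_t\to0$. If $X_M=(\hat h,\hat z)$, then
\[
\F_M(g;A_\mu)=\hat h+\sum_a\hat z_a\phi_a+o(1)\qquad(\mu\to0).
\]
The $\phi_a$ are orthonormal and tend weakly to zero. So it suffices to build extended networks for which, on input $g_i$, $\hat h\to f_i$ as $M\to\infty$. For the full loss we also need $\hat z\to0$.

\emph{The amplifier.} Fix $b>0$ and $r>1$. On states $z=(x,y,w)\in\R^3$, let
\[
B=\begin{pmatrix}1&0&-b\\0&1&-b\\b&-b&0\end{pmatrix},\qquad\zeta(s)=\big(s+b^{-2},\,s,\,b^{-1}\big).
\]
Then $\|B\|_2^2=2+4b^2$ and $B\zeta(s)=\zeta(s-1)$. Consider the free orbit of $z\mapsto rBz^+$ from $\zeta(s)$, where $0<s<1$. It has $y_t\le0$ for all $t\ge1$.

If $b>\frac12$, this orbit reaches $0$ in finitely many steps. To see this, we may take $r=1$ by homogeneity. As long as $x$ stays positive, $x_{t+2}=x_{t+1}-b^2x_t$ for $t\ge1$. The characteristic roots are not real, so $x_t\le0$ for some $t\ge1$. Then $z_{t+1}\le0$ and $z_{t+2}=0$.

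Put $s_j=j/(n+1)$ for $0\le j\le n+1$. If $b>\frac12$, choose $L$ so that the free orbits from $\zeta(s_1),\dots,\zeta(s_n)$ vanish from step $L$ on. Otherwise let $L=1$.

\emph{The network.} Choose $\chi_j\in\Hs$ with $\langle\chi_j,G(g_i)\rangle=\delta_{ij}$. For $\eta>0$, set
\[
N=M-L-2,\qquad R=(n+1)\eta^{-L-2},\qquad\omega_j=Rr^{-N}\big(r\zeta(N+s_j-1)-\zeta(N+s_j)\big).
\]
The extended network has the state $h\in\Hs$ and extra units $z$, $u$, $v$, with updates
\begin{align*}
z_{t+1}&=rBz_t^++\textstyle\sum_{j=1}^n\omega_j\langle\chi_j,G(h_t)\rangle,\\
u^j_{t+1}&=\eta\,(s_jb\,w_t^+-y_t^+)&&(0\le j\le n+1),\\
v^{j,1}_{t+1}&=\eta\,\big((u_t^{j+1})^+-2(u_t^j)^++(u_t^{j-1})^+\big)&&(1\le j\le n),\\
v^{j,l+1}_{t+1}&=\eta\,(v_t^{j,l})^+&&(1\le j\le n,\ 1\le l<L),\\
h_{t+1}&=g+\eta\textstyle\sum_{j=1}^n(v_t^{j,L})^+(f_j-g_j).
\end{align*}
As $M\to\infty$ we have $\omega_j\to0$, so $\|\mathcal A\|_2^2\to r^2(2+4b^2)+O(\eta^2)$.

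Let $g=g_i$, and let $N$ be so large that $r^{N-1}s_1\ge N$. We claim that for $0\le t\le N$,
\[
h_t=g_i,\qquad u_t\le0,\qquad v_t=0,\qquad z_t=Rr^{-N}\big(r^t\zeta(N+s_i-t)-\zeta(N+s_i)\big).
\]
This holds at $t=0$. Suppose that it holds at some $t\le N-1$. Then $w_t\ge0$, $x_t\ge y_t$, and
\[
y_t-bw_t=Rr^{-N}\big(r^t(N-1+s_i-t)-(N-1+s_i)\big)\ge0 .
\]
The last inequality holds at $t=0$ and $t=N-1$, and in between because $r^t(N-1+s_i-t)$ is log-concave in $t$. Hence $z_t\ge0$ and $u_{t+1}\le0$. The rest of the claim at $t+1$ follows from the updates and $B\zeta(s)=\zeta(s-1)$.

Now let $M\to\infty$. Then $z_N\to R\zeta(s_i)$, and the remaining $L+2$ steps depend continuously on $z_N$ and the $\omega_j$. We may therefore compute these steps with $z_N=R\zeta(s_i)$ and $\omega_j=0$. First, $u^j_{N+1}=\eta R(s_j-s_i)$, which gives
\[
v^{j,1}_{N+2}=\eta^2R\,\delta_{ij}/(n+1).
\]
From time $N+1$ on we have $y^+=0$. So from time $N+2$ on, $u^j$ is non-negative and linear in $j$, and its second differences vanish. Thus a single pulse travels along $v^{i,1},\dots,v^{i,L}$, and at time $M$ we have $h_M=f_i$ and $v_M=0$. If $b>\frac12$, then also $z_M=0$ and $u_M=0$.

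For the sensor loss take $b$ close to $0$, and for the full loss take $b$ slightly above $\frac12$. Then choose $r$ close to $1$, $\eta$ small, $M$ large and $\mu$ small, in this order.

\medskip
\textbf{2.} The map $\Phi(x)=(Ax)^+$ is positively homogeneous and $\sqrt2$-Lipschitz. For each input, put $x_t=(f^{(t)})^+$ and $x_{-1}=0$. Then
\[
\|x_{t+1}-\Phi(x_t)\|\le\beta\qquad(t\ge-1).
\]
Let $m$ be the largest norm of these states, over all inputs and all $t\le M$. We claim that they all lie within $9\beta/(1-q)^2$ of one line $\R u$. We may assume that $m>0$.

Consider a trajectory and a time $t_*$ with $\|x_{t_*}\|=m$. By Lemma \ref{lem:area}, for $0\le t<t_*$,
\[
[x_t,x_{t+1}]\le[\Phi(x_{t-1}),\Phi(x_t)]+(1+\sqrt2)\beta m\le q\,[x_{t-1},x_t]+\tfrac52\beta m .
\]
Hence $[x_{t_*-1},x_{t_*}]\le\frac52\beta m/(1-q)$. Put $u=x_{t_*}/m$ and $\nu=\langle x_{t_*-1},u\rangle\in[0,m]$. Then $\|x_{t_*-1}-\nu u\|\le\frac52\beta/(1-q)$. Applying $\Phi$ gives
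\[
\|mu-\nu\Phi(u)\|\le5\beta/(1-q).
\]
Now let $x_t$, $-1\le t<M$, be a state of any of the trajectories. Using Lemma \ref{lem:area} again,
\[
m\,[\Phi(x_t),u]\le\nu\,[\Phi(x_t),\Phi(u)]+\frac{5\beta\,\|\Phi(x_t)\|}{1-q}\le m\Big(q\,[x_t,u]+\frac{5\sqrt2\,\beta}{1-q}\Big).
\]
Therefore $[x_{t+1},u]\le q\,[x_t,u]+9\beta/(1-q)$, and the claim follows by induction.

Finally, $f^{(M)}-g_i=AG(f^{(M-1)})$ and $\|G(f^{(M-1)})-x_{M-1}\|\le C_G$. So the distance from $f^{(M)}-g_i$ to $\R Au$ is at most $\sqrt2\,\big(9\beta/(1-q)^2+C_G\big)\le14\beta/(1-q)^2$.

\medskip
\textbf{3.} Fix $q<1$, two inputs with $G(g_1),G(g_2)$ linearly independent, and orthonormal sensors $\psi_1,\psi_2$. Let $f_i=g_i+\Lambda\psi_i$. If $\|A\|_2^2\le2q$, part 2 shows that the $2\times2$ matrix $\big(\langle\psi_a,\F_M(g_i;A)-g_i\rangle\big)$ is within Frobenius distance $20\beta/(1-q)^2$ of a singular matrix. The target matrix $\Lambda I$ is at distance $\Lambda$ from the singular matrices. For $\Lambda=1+20\beta/(1-q)^2$, both losses are therefore at least $1$ at every depth.
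\end{proof}

\section{Explicit Examples}\label{sec:examples}

In all three examples the outputs are fully observed.

\subsection{Linear Integral Operators}

\begin{example}[Symmetric kernels]
Let $T\in\T$ be symmetric with $I-T$ invertible, and let $M\to\infty$ through odd values. Each of the finitely many eigenvalues $t$ with $|t|\ge1$ satisfies $1/(1-t)\le\frac12$. For small $\epsilon>0$, we have $p_M(-1-\epsilon)\to-\infty$ and $p_M(-1+\epsilon)\to1/(2-\epsilon)>\frac12$. So there are $a_M\to-1$ with $p_M(a_M)=1/(1-t)$.

Replace each such $t$ by its $a_M$, and call the resulting operator $A_M$. Then $p_M(A_M)\to(I-T)^{-1}$ in operator norm and $\|A_M\|_2^2\to\Psi(T)$. No sequence with this limit is asymptotically cheaper, by part 1 of Theorem \ref{thm:cap} and Fatou's lemma. Thus, along odd depths, $\Psi(T)$ is the exact cost of the whole solution operator.
\end{example}

\begin{example}[A Volterra kernel that training rejects]
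Let $\varphi_1,\varphi_2$ be the normalized indicators of the two halves of $[0,1]$. Let $T_*u=\sigma\langle\varphi_1,u\rangle\varphi_2$ with $\sigma>1$. Since $T_*^2=0$, its Picard iteration is exact after one step. Take the single pair $g=\varphi_1-\sigma\varphi_2$, $f=\varphi_1$.

Every $B$ with $f=g+Bf$ has $\|B\|_2\ge\sigma$. However, $A=-\langle\varphi_2,\cdot\,\rangle\varphi_2$ has $\|A\|_2=1$, and $p_M(A)g=f$ for all odd $M$. At these depths no minimizer satisfies the equation. So the hypothesis $\|T_*\|<1$ in Theorem \ref{thm:recovery} cannot be replaced by convergence of the Neumann series.
\end{example}

\subsection{Non-linear Integral Operators}

\begin{example}[A contraction that is learned as an expansion]
Let $G(u)=u^+$, $\rho\in(0,1)$ and $n>64/\rho^2$. Let $\varphi_1,\dots,\varphi_n$ be normalized indicators of disjoint sets, and let $T_*$ be $\rho$ times the orthogonal projection onto their span. This contraction generates the pairs $g_i=(1-\rho)\varphi_i$, $f_i=\varphi_i$.

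Let $0<\lambda\le1$ and let $(A_M)$ be any optimal sequence. By Theorem \ref{thm:relu}, $J_M(A_M)\le4\lambda$ for all large $M$. So $\|A_M\|_2\le2$, the loss is at most $4$, and
\[
\Res(A_M)=\Big(\sum_i\|\rho\varphi_i-A_M\varphi_i\|^2\Big)^{1/2}\ge\rho\sqrt n-2>6 .
\]
If $\Lip(A_MG)\le1$, then \eqref{eq:res} would give $\Res(A_M)\le6$. Hence $\Lip(A_MG)>1$ for all large $M$, however small the true contraction constant $\rho$ is.
\end{example}

\section{Conclusions \& Discussion}\label{sec:end}

A mode that survives a deep Fredholm network costs about one unit of Tikhonov penalty. In a linear network, such a mode provides a correction of rank one. This is worth buying only for singular values above $1$, which explains both the capped penalty and the recovery of contractions. In a non-linear network, a bounded number of such modes can serve an entire data set, and the minimizer may then abandon the integral equation. Contractivity must therefore be imposed separately, for example by bounding the operator norm, and the residual should be checked alongside the training loss.

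Our results concern global near-minimizers, exact integrals and a fixed non-linearity. The non-linear constructions use concentrated kernels, and those for rectifiers need large depth. Gradient training of a small kernel network may never reach them, so they do not conflict with the contractive kernels observed in the experiments of \cite{gsy26}. Two questions about the full loss remain open. The first is the exact infinite-depth penalty for general non-symmetric linear operators of norm above $1$. The second is the optimal constant for rectifiers, which Theorem \ref{thm:relu} places in $[2,3]$.

\begin{thebibliography}{99}
\bibitem{abadie} V. Abadie, C. Hutter and H. B\"olcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.
\bibitem{bai} S. Bai, J. Z. Kolter and V. Koltun. Deep equilibrium models. \emph{NeurIPS}, 2019.
\bibitem{boix} E. Boix-Adsera. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149, 2025.
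\bibitem{dai} Z. Dai, M. Karzand and N. Srebro. Representation costs of linear neural networks: analysis and design. \emph{NeurIPS}, 2021.
\bibitem{gsy25} K. Georgiou, C. Siettos and A. N. Yannacopoulos. Fredholm neural networks. \emph{SIAM J. Sci. Comput.}, 47, 2025.
\bibitem{gsy26} K. C. Georgiou, C. Siettos and A. N. Yannacopoulos. Learning contractive integral operators with Fredholm integral neural operators. arXiv:2604.03034, 2026.
\bibitem{hul} J.-B. Hiriart-Urruty and H. Y. Le. From Eckart and Young approximation to Moreau envelopes and vice versa. \emph{RAIRO Oper. Res.}, 47, 2013.
\bibitem{jacot} A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. \emph{ICLR}, 2023.
\bibitem{kovachki} N. Kovachki et al. Neural operator: learning maps between function spaces with applications to PDEs. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{leshno} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
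\bibitem{lu} L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.}, 3, 2021.
\bibitem{qian} W. Qian and C. Pehlevan. Efficiency and robustness partition the solution space for memory in recurrent networks. arXiv:2610.04697, 2026.
\bibitem{ramzi} Z. Ramzi, P. Ablin, G. Peyr\'e and T. Moreau. Test like you train in implicit deep learning. arXiv:2305.15042, 2023.
\bibitem{zappala} E. Zappala et al. Learning integral operators via neural integral equations. \emph{Nat. Mach. Intell.}, 6, 2024.
\bibitem{zhang} S. Zhang, J. Lu and H. Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. \emph{ICML}, 2023.
\end{thebibliography}

\end{document}
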